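# Separating Three Values for Cooperative Games on Intersection-Closed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments of Černý with at most six players indicate that, among the uniform-dividend value (UD-value), the R-value and the IC-value, the first two are typically the closest pair. We study how far this observation extends. As in the experiments, we use the expected $\ell_1$-distance when the coalition values are independent and uniform on $[0,1]$.

For all large $n$, we construct an intersection-closed system on $n$ players where the R-value and the IC-value are at polynomial distance, while the UD-value is at distance $(\sqrt5-o(1))^n$ from both. The base $\sqrt5$ is optimal. Moreover, after scaling, the three distances can approximate any triple satisfying the triangle inequalities.

We also find the asymptotics of the three distances on random systems, obtained by selecting each coalition with a fixed probability and closing under intersection. The probability that the UD-value and the R-value are the closest pair has no limit. It tends to one along a set of $n$ of logarithmic density one, and to zero along a set of upper density at least $2/3$.

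## 1. Introduction

A cooperative game assigns a value $v(S)$ to every coalition $S$ of a set $N$ of $n$ players, with $v(\emptyset)=0$. Its *surpluses* $d_v(X)$ are determined by $v(S)=\sum_{X\subseteq S}d_v(X)$, and its *Shapley value* [1] is
$$\phi(v)=\sum_{X\subseteq N}d_v(X)f(X),$$
where $f_i(X)=1/|X|$ for $i\in X$ and $f_i(X)=0$ otherwise.

In an *incomplete game*, only the coalitions of a system $\mathcal K$ have known values. For intersection-closed $\mathcal K$, three extensions of $\phi$ are the *R-value* of Calvo and Gutiérrez-López [2], the *IC-value* of Béal et al. [3], and the *UD-value* of Černý [4]. Each completes the game and then applies $\phi$. For example, let $N=\{1,2,3\}$ and let only $v(\{1,2\})$ be unknown. The surplus given to $\{1,2\}$ is

- $0$ under the R-value,
- $\frac12\big(v(N)-v(\{1,3\})-v(\{2,3\})+v(\{3\})\big)$ under the UD-value,
- $v(N)-v(\{1\})-v(\{2\})$ under the IC-value.

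To see how much the choice matters, Černý [4, Section 4.3] compared the three values on random games with $3\le n\le 6$. The UD-value and the R-value were typically the closest pair. The IC-value was typically the closest to equal division, and the UD-value the furthest. We know of no proof or disproof of these rankings for large $n$. Feys [5] compares values asymptotically on complete games, where these three coincide.

Section 2 expresses the average distances through a norm. In Section 3, we show that each of the three values can be exponentially far from the other two while those two stay at polynomial distance. For the UD-value, the separation has the largest possible exponential rate. It follows that every homogeneous linear inequality among the three distances that holds on all intersection-closed systems is a consequence of the triangle inequalities.

In Section 4, each coalition is selected with a fixed probability $p$, and the system is then closed under intersection. For $p=1/2$ and a set of $n$ of logarithmic density one, the distances R–UD, R–IC and UD–IC approach the ratio $1:2:2.04\ldots$, in agreement with the experiments. However, for every $p$ there is an infinite sequence of $n$ along which, with high probability, the distance R–IC is negligible compared with R–UD.

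## 2. Average Distance of Values

Throughout, $\mathcal K\subseteq 2^N$ is intersection-closed and contains $\emptyset$ and $N$. We write $i$ for $\{i\}$ and $[\,\cdot\,]$ for the indicator of a condition. The *closure* $c(X)$ is the smallest member of $\mathcal K$ containing $X$. The *class* $\mathcal C(X)$ consists of the coalitions with closure $c(X)$. For $S\in\mathcal K$, let $\Delta_v(S)=v(S)-\sum_{T\in\mathcal K,\,T\subsetneq S}\Delta_v(T)$.

**Definition 1** ([2, 3, 4]). Let $g^R(X)=f(c(X))$, and let $g^{UD}(X)$ be the average of $f$ over $\mathcal C(X)$. Then
$$R(v)=\sum_{S\in\mathcal K}\Delta_v(S)g^R(S),\qquad UD(v)=\sum_{S\in\mathcal K}\Delta_v(S)g^{UD}(S),\qquad IC(v)=\phi(v\circ c).$$

**Definition 2.** Let the values $v(S)$, $S\neq\emptyset$, be independent and uniform on $[0,1]$. The *average distance* of two values is $D(\Phi,\Phi')=\mathbb E_v\|\Phi(v)-\Phi'(v)\|_1$. We put
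$$\mathbf D(\mathcal K)=\big(D(R,UD),\,D(R,IC),\,D(UD,IC)\big).$$

For $S\in\mathcal K$, we have $X\subseteq S$ if and only if $c(X)\subseteq S$. Hence $\Delta_v(S)=\sum_{X\in\mathcal C(S)}d_v(X)$ for every completion $v$, as in [4], and
$$\Phi(v)=\sum_{X\subseteq N}d_v(X)g^\Phi(X),\qquad \Phi\in\{R,UD\}.$$

The *coefficients* of a function $g\colon 2^N\to\mathbb R$ are $\hat g(S)=\sum_{X\supseteq S}(-1)^{|X\setminus S|}g(X)$. Möbius inversion gives
$$g(X)=\sum_S\hat g(S)[X\subseteq S],\qquad \sum_Xd_v(X)g(X)=\sum_S\hat g(S)v(S).$$
Let $\langle g,h\rangle=\sum_S\hat g(S)\hat h(S)$, $\|g\|=\langle g,g\rangle^{1/2}$ and $\ell(g)=\sum_S|\hat g(S)|$. We use four elementary facts.

1. For a product of functions of disjoint groups of players, the coefficients multiply. So do $\|\cdot\|$ and $\ell$.
2. We have $\ell(gh)\le\ell(g)\ell(h)$, because $[X\subseteq S][X\subseteq T]=[X\subseteq S\cap T]$.
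3. If $g$ is a function of $r$ players and $|g|\le1$, then $|\hat g(S)|\le 2^{r-|S|}$. Thus $\|g\|\le5^{r/2}$ and $\ell(g)\le3^r$.
4. The function $[X=T]$ has coefficient $(-1)^{|T\setminus S|}$ at $S\subseteq T$, and $0$ elsewhere.

The following is a standard fourth-moment estimate of Khinchine type.

**Lemma 1.** *If $g(\emptyset)=0$ and $Z=\sum_Xd_v(X)g(X)$, then $\|g\|/6\le\mathbb E_v|Z|\le\|g\|/2$.*

*Proof.* The coefficients sum to zero, so $\mathbb EZ=-\hat g(\emptyset)/2$. Also $\operatorname{Var}Z=\frac1{12}\sum_{S\ne\emptyset}\hat g(S)^2$. Thus $\|g\|^2/12\le\mathbb EZ^2\le\|g\|^2/4$, which gives the upper bound. The uniform distribution has zero third cumulant and negative fourth cumulant, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality yields $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\|g\|/6$. ∎

Shapley payoffs are averages of marginal contributions. For games with values in $[0,1]$, we therefore have
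$$\|\phi(v)\|_1\le n,\qquad \|IC(v)\|_1\le n.\tag{1}$$
By Lemma 1, Fact 3 and (1), all three average distances are at most $n\,5^{n/2}$ on every system.

## 3. Separation of the Values

**Theorem 2.** *For every sufficiently large $n$, there are intersection-closed systems $\mathcal K_1,\mathcal K_2,\mathcal K_3$ on $n$ players with the following properties.*

1. *On $\mathcal K_1$, $D(R,IC)\le n^3$, and the other two distances are at least $5^{n/2-O(n\log\log n/\log n)}$.*
2. *On $\mathcal K_2$, $D(UD,IC)=O(n)$, and the other two distances are at least $1.018^n$.*
3. *On $\mathcal K_3$, $R=UD$ and $D(R,IC)\ge5^{n/2-O(\log n)}$.*

By the upper bound above, the exponential rates in parts 1 and 3 are optimal. Before proving the theorem, we construct $\mathcal K_1$ and $\mathcal K_2$. Both constructions use the identity behind Owen's multilinear formula [6],
$$f_i(X)=\int_0^1[i\in X]\,t^{|X|-1}\,dt.\tag{2}$$

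### 3.1. A system isolating the UD-value

We place threshold tests on many small blocks of players. The closure of a coalition consults at most one test, but the size of a class can depend on all of them. The UD-value divides by this size. That division can create such complexity is familiar from rational approximation [7].

Let $s=\lceil(\log_2n)/25\rceil$. Let $h$ be the least integer with $\binom{2h}{h}\ge n/(5s)$. Then $4^h=O(n/\sqrt{\log n})$, so $4^h\le n$ for large $n$. Let $m$ be the largest even integer with $5sm+2h<n$. Partition the players as
$$N=E\cup M_1\cup\dots\cup M_m\cup F,\qquad |E|=2h,\quad |M_j|=5s,\quad 1\le|F|\le10s.$$
Choose distinct sets $H_1,\dots,H_m\subseteq E$ of size $h$, and put $y_j(X)=[\,|X\cap M_j|\ge3s\,]$.

Call $X$ *active* if $|X\cap E|>h$, or if $X\cap E=H_j$ and $y_j(X)=1$ for some $j$. Supersets of active coalitions are active. Setting $c(X)=X\cup E$ for active $X$, and $c(X)=X$ otherwise, therefore defines a closure operator. Let $\mathcal K_1$ be its system of closed sets.

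**Proposition 3.** *On $\mathcal K_1$, we have $\ell(g_i^R)=O(n^{1.91})$ for all $i\in N$, and $\|g_i^{UD}\|\ge5^{n/2-O(n\log\log n/\log n)}$ for $i\in F$.*

*Proof.* We can write
$$g_i^R(X)=\sum_{Z\subseteq E}[X\cap E=Z]\Big((1-y_Z(X))f_i(X)+y_Z(X)f_i(X\cup E)\Big),$$
where each $y_Z$ is $0$, $1$ or one of the $y_j$. The coefficients of $f_i$ are the signed Shapley weights, so $\ell(f_i)=2$. Replacing $X$ by $X\cup E$ only deletes coefficients. Facts 2–4 give
$$\ell(g_i^R)\le\sum_{Z\subseteq E}2^{|Z|}\cdot4\cdot3^{5s}=4\cdot3^{2h+5s}=O(n^{1.2\log_23})=O(n^{1.91}).$$

Now let $i\in F$ and $A\subseteq M_1\cup\dots\cup M_m$. Put $y=\sum_jy_j(A)$, and let $Q\le n$ be the number of sets $Z\subseteq E$ with $|Z|>h$. The class of $A\cup E\cup F$ consists of the coalitions $A\cup Z\cup F$, where $Z$ is one of these $Q$ sets or one of $y$ sets $H_j$. Define
$$G(t)=\sum_{Z\subseteq E,\ |Z|>h}(t^h-t^{|Z|})\ \ge\ t^h(1-t),\qquad t\in[0,1].$$
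By (2) and the identity $1/(Q+y)=\int_0^1z^{Q+y-1}dz$,
$$g_i^{UD}(A\cup E\cup F)=\int_0^1t^{|A|+|F|-1}\Big(t^h-G(t)\int_0^1z^{Q+y-1}dz\Big)dt.$$

Let $S$ contain $E\cup F$ and exactly $s$ players from each $M_j$. The alternating sum defining the coefficient at $S$ factors over the blocks, and we obtain
$$\widehat{g_i^{UD}}(S)=\int_0^1t^{|F|+h-1}\gamma(t)^m\,dt-\int_0^1\!\!\int_0^1t^{|F|-1}G(t)\,z^{Q-1}\big(\gamma(t)-(1-z)\beta(t)\big)^m\,dz\,dt,$$
where
$$\gamma(t)=t^s(1-t)^{4s},\qquad\beta(t)=\sum_{l=2s}^{4s}(-1)^l\binom{4s}{l}t^{s+l}.$$

The first integral lies in $[0,1]$. The second integrand is nonnegative because $m$ is even. We bound it from below on the rectangle
$$\frac1{160s^2}\le1-t\le\frac1{80s^2},\qquad\frac1s\le1-z\le\frac2s.$$
We have $\beta(1)=\frac12\binom{4s}{2s}\ge16^s/(8s)$ and $|\beta'|\le5s\cdot16^s$ on $[0,1]$. On the rectangle, $\beta(t)\ge16^s/(16s)$, so for large $n$,
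$$|\gamma(t)-(1-z)\beta(t)|\ge16^s/(32s^2).$$
There we also have $z^{Q-1}\ge e^{-4n/s}=e^{-O(m)}$. The factor $t^{|F|-1}G(t)$ and the area of the rectangle are at least $s^{-O(1)}$. Thus $|\widehat{g_i^{UD}}(S)|\ge16^{sm}s^{-O(m)}$.

There are $\binom{5s}{s}^m$ such coalitions $S$. Since $\binom{5s}{s}4^{4s}$ is the largest term in the expansion of $(1+4)^{5s}$, it is at least $5^{5s}/(5s+1)$. Hence $\|g_i^{UD}\|^2\ge5^{5sm}s^{-O(m)}$. Finally, $5sm=n-O(\log n)$ and $m\log s=O(n\log\log n/\log n)$. ∎

### 3.2. A system isolating the R-value

Consider a block of nine players $M\cup B$, with $|M|=6$ and $|B|=3$, and the intersection-closed system
$$\mathcal L=\{A: A\subsetneq M\}\cup\{A\cup B: A\subseteq M\}.$$
Let $m$ now be the largest even integer with $9m<n$. Divide $N$ into $m$ such blocks and a set $F$ with $1\le|F|\le18$. Let $\mathcal K_2$ consist of the coalitions whose trace on every block belongs to $\mathcal L$.

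**Proposition 4.** *On $\mathcal K_2$, we have $\|g_i^{UD}\|\le5^9$ for all $i\in N$, and $\|g_i^R\|=\Omega(1.4^{n/18})$ for $i\in F$.*

*Proof.* We first work in one block. Write $X=A\cup Z$ with $A\subseteq M$ and $Z\subseteq B$, and fix $t\in[0,1]$. Let $\rho_t(X)=t^{|c(X)|}$, and let $u_t(X)$ be the average of $t^{|Y|}$ over $Y\in\mathcal C(X)$.

Each $A\ne M$ gives two classes, $\{A\}$ and $\{A\cup Z: Z\ne\emptyset\}$. The remaining class is $\{M\cup Z:Z\subseteq B\}$. Put
$$a=t^{|A|},\qquad b=t^6[A=M],\qquad\kappa=\frac{(1+t)^3-1}{7},\qquad w=1-\kappa.$$
Then
$$\rho_t=t^3a+(1-t^3)(a-b)[Z=\emptyset],\qquad u_t=\kappa a+\frac w8b+w(a-b)[Z=\emptyset].$$
On $2^B$, the functions $1$ and $[Z=\emptyset]$ are orthonormal. On $2^M$, Fact 1 gives
$$\|a\|^2=\sigma^6,\qquad\|b\|^2=64t^{12},\qquad\langle a,b\rangle=\tau^6,$$
where $\sigma=t^2+(1-t)^2$ and $\tau=t(2t-1)$. Note that $|\tau|\le\sigma$.

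At $t_0=(2/3)^{1/3}$, we obtain
$$\|\rho_{t_0}\|^2=\tfrac59\sigma^6-\tfrac29\tau^6+\tfrac{1024}{729}>1.4.$$
For every $t$, we have $0\le w\le\frac{12}7(1-t)$, and so
$$\|u_t\|^2=(\kappa^2+w^2)\sigma^6+\big(\tfrac14\kappa w-2w^2\big)\tau^6+65w^2t^{12}\le\sigma^6+192\,t^{12}(1-t)^2.$$
Put $r=t(1-t)$, so that $\sigma=1-2r$. The functions $t^{12}(1-t)^2$ and $t^{11}(1-t)$ are maximal at $6/7$ and $11/12$, respectively. This bounds the last term by $\min(0.62,\,6.2r)$. If $r\le0.1$, then $\sigma^6\le1-7r$ by convexity. If $r\ge0.1$, then $\sigma^6<0.27$. In both cases $\|u_t\|\le1$.

The classes of $\mathcal K_2$ are products of classes of the blocks. By (2), $g_i^{UD}$ is an integral over $t$ of a product with one factor for each block and one for $F$. The factor involving $i$ has norm at most $5^9$ by Fact 3. Every other factor is $u_t$ or $t^{|X\cap F|}$ and has norm at most $1$. This proves the first claim.

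For $i\in F$, summing only over the coefficients at $S\supseteq F$ gives
$$\|g_i^R\|^2\ge\int_0^1\!\!\int_0^1(tt')^{|F|-1}\langle\rho_t,\rho_{t'}\rangle^m\,dt\,dt'.$$
The integrand is nonnegative because $m$ is even. On a fixed neighbourhood of $(t_0,t_0)$, the inner product exceeds $1.4$. The integral is therefore $\Omega(1.4^m)$. ∎

*Proof of Theorem 2.* Parts 1 and 2 follow from Propositions 3 and 4, Lemma 1, (1) and the triangle inequality, since $1.4^{1/18}>1.018$.

Part 3 is the familiar growth of truncated inclusion–exclusion sums. On $\{S:|S|\le h\}\cup\{N\}$, every class except $\mathcal C(N)$ is a singleton, and $\mathcal C(N)$ is symmetric. Hence $R=UD$. The functions $g_i^R$ for the thresholds $h$ and $h-1$ differ by $[\,|X|=h\,](f_i(X)-1/n)$. At a coalition $S\ni i$ of size $s$, this difference has coefficient
$$\pm\binom{n-s}{h-s}\Big(\frac1h-\frac1n\Big).$$
Take $s=\lfloor n/5\rfloor$ and $h=s+\lfloor(n-s)/2\rfloor$. The squares of these $\binom{n-1}{s-1}$ coefficients sum to at least $5^nn^{-O(1)}$. So one of the two systems has $\|g_i^R\|\ge5^{n/2}n^{-O(1)}$, and Lemma 1 and (1) apply. ∎

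### 3.3. All triangles occur

**Corollary 5.** *Let $\mathbf d\in\mathbb R_{\ge0}^3$ be nonzero and satisfy the three triangle inequalities. There are intersection-closed systems $\mathcal K^{(n)}$, on growing player sets, and numbers $T_n>0$ such that $\mathbf D(\mathcal K^{(n)})/T_n\to\mathbf d$.*

*Proof.* Take $l\ge2$ systems on disjoint sets of $n$ players. Their union, together with the new grand coalition, is intersection-closed. The old members keep their classes and their numbers $\Delta_v$, and the new member has $|\Delta_v|\le l$. By (1), the vector $\mathbf D$ of the union is the sum of those of the parts, up to $O(nl)$.

Let $\mathbf b_1=(1,0,1)$, $\mathbf b_2=(1,1,0)$ and $\mathbf b_3=(0,1,1)$. Theorem 2 gives $\mathbf D(\mathcal K_j)=r_j(\mathbf b_j+o(1))$ with $r_j/n\to\infty$. The triangle inequalities say that $\mathbf d=\sum_j\lambda_j\mathbf b_j$ with all $\lambda_j\ge0$. Put $T_n=n\max_jr_j$, and unite $\lceil\lambda_jT_n/r_j\rceil$ copies of each $\mathcal K_j$. ∎

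The large UD-payoffs on $\mathcal K_1$ also occur for monotone convex games. If $v$ has values in $[0,1]$, then both $|S|^2$ and $|S|^2+v(S)$ are monotone and convex. By linearity, for a suitable $v$, one of these two games has a UD-value of norm at least $5^{n/2-o(n)}$. Its R-value and IC-value are polynomially bounded by Proposition 3 and (1).

## 4. Comparison on Random Set Systems

Fix $p\in(0,1)$ and put $q=1-p$. Select $\emptyset$ and $N$, and select every other coalition independently with probability $p$. Let $\mathcal K$ consist of all intersections of selected coalitions. For $p=1/2$, this is the closure of a uniformly random set system. It differs from the uniform distribution on intersection-closed systems, and [4] does not specify the distribution it samples for $n=5,6$. *With high probability* means with probability tending to one over the choice of $\mathcal K$.

Put
$$q_l=q^{2^l},\qquad n_l=\frac{2(l+1)}{q_l}.$$
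For large $n$, let $k=k(n)$ be the unique integer with $n^{-4/3}\le q_k<n^{-2/3}$. Then $2^k=\Theta(\log n)$. Define
$$x=\frac n{n_k},\qquad\eta_l=\int_0^1z\,e^{-nq_l(1-z)}\,dz,\qquad C_n=\frac{2^{n/2-k}}{\sqrt{24\pi}}\binom{n-1}{k}q_k.$$
The three values behave like three points of the plane with the norm
$$\Psi(a,b)=\sqrt{p^2(a+b)^2+(a-b)^2}+p\,|a+b|.$$

**Theorem 6.** *Fix $p\in(0,1)$, and let*
$$P_{IC}=(0,0),\qquad P_R=(1-x,\,0),\qquad P_{UD}=\Big(\frac12+\eta_k-x,\ 2\eta_k-\frac{1+x}2\Big).$$
*As $n\to\infty$, with high probability, all $\Phi,\Phi'\in\{R,UD,IC\}$ satisfy*
$$D(\Phi,\Phi')=C_n\big(\Psi(P_\Phi-P_{\Phi'})+o(1+x)\big).$$

Before the proof, we derive the consequences for the ranking. Let $\psi(t)=t+\sqrt{1+t^2}$. Recall that a set $\mathcal N$ of positive integers has *logarithmic density one* if $\sum_{n\in\mathcal N,\,n\le y}1/n\sim\ln y$.

**Corollary 7.** *Fix $p\in(0,1)$.*

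1. *Along a set of $n$ of logarithmic density one, in probability,*
$$D(R,UD):D(R,IC):D(UD,IC)\ \longrightarrow\ \psi(p):2\psi(p):\psi(3p).$$
*Along this set, with high probability, the UD-value and the R-value are the closest pair, and the IC-value is the closest to equal division. The furthest from equal division is the UD-value if $p>3/\sqrt{40}$, and the R-value if $p<3/\sqrt{40}$.*
2. *Along the integers in $\bigcup_l[\frac23n_l,2n_l]$, a set of upper density at least $2/3$, with high probability $D(R,IC)<D(R,UD)$.*
3. *Along $n=\lfloor n_l\rfloor$, we have $D(R,IC)/D(R,UD)\to0$ in probability.*

*Proof.* For part 1, exclude the intervals $(e^{-l}n_l,e^ln_l)$. The $l$-th interval contributes $O(l+1)$ to $\sum1/n$, and only $O(\log\log y)$ of the intervals meet $[1,y]$. The remaining integers thus have logarithmic density one.

For these $n$, either $x\le e^{-k}$ or $x\ge e^k$. In the first case, $nq_k=2(k+1)x\to0$ and $\eta_k\to\frac12$, so $P_R\to(1,0)$ and $P_{UD}\to(1,\frac12)$. In the second case, the same limits hold after division by $-x$. The ratio follows from
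$$\Psi(0,\tfrac12)=\tfrac12\psi(p),\qquad\Psi(1,0)=\psi(p),\qquad\Psi(1,\tfrac12)=\tfrac12\psi(3p).$$
By (1), equal division is within $n+1=o(C_n)$ of the IC-value. The quotient $\psi(3p)/\psi(p)$ exceeds $1$, increases with $p$, and equals $2$ at $p=3/\sqrt{40}$. This gives the remaining claims of part 1.

In parts 2 and 3, we have $k=l$ for large $l$. Also $nq_k\to\infty$, so $\eta_k\to0$. Therefore
$$\Psi(P_R-P_{UD})=\Psi\big(\tfrac12,\tfrac{1+x}2\big)+o(1)\ge\tfrac x2\psi(p)+p+o(1),$$
while $\Psi(P_R-P_{IC})=|1-x|\psi(p)$. For $x\in[\frac23,2]$ we have $|1-x|\le x/2$, and in part 3 we have $x\to1$. ∎

### 4.1. Structure of the classes

For $j\notin W$, let $I(j,W)$ indicate that none of the coalitions $N\setminus(W'\cup j)$ with $W'\subseteq W$ is selected. Equivalently, $T=N\setminus W$ and $T\setminus j$ lie in the same class. When this holds, we call $(j,W)$ an *edge of level $|W|$* joining these two coalitions. The classes are the connected components of the resulting graph.

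For fixed $j$, the sets $W$ with $I(j,W)=1$ form a random simplicial complex of the kind studied by Farber and Mead [8]. The scale $k\sim\log_2\log n$ already appears there. Our second-moment argument is a weighted version of the usual one for face numbers (see [9]).

Let $\Lambda(W)=\{j\notin W:I(j,W)=1\}$. The *star* of $W$ is
$$\mathcal S(W)=\{N\setminus W\}\cup\{N\setminus(W\cup j):j\in\Lambda(W)\}.$$
Summing over the sets $W\subseteq N\setminus j$ of size $l$, define
$$U_j^l(X)=\sum_WI(j,W)\,[X=N\setminus(W\cup j)],\qquad V_j^l(X)=\sum_WI(j,W)\,\frac{[X\in\mathcal S(W)]}{|\Lambda(W)|+1}.$$
With $e_j$ the $j$-th unit vector and $\mathbf 1$ the all-ones vector, put
$$\delta_j=\frac1n\Big(e_j-\frac{\mathbf 1}n\Big),\qquad m_l=\Big(-\frac12\Big)^l\binom{n-1}l\frac{q_l}q,\qquad\Gamma=2^{n/2}\big(|m_k|+|m_{k+1}|\big).$$
We have $m_{k+1}/m_k=-(1+o(1))x$, so $\Gamma=\Theta(C_n(1+x))$. For a vector-valued function $g$, let $\|g\|_*=\sum_i\|g_i\|$.

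**Lemma 8.** *With high probability,*
$$\Big\|g^R-f-\sum_j(U_j^k+U_j^{k+1})\delta_j\Big\|_*=o(\Gamma),\qquad\Big\|g^R-g^{UD}-\sum_j(V_j^k+V_j^{k+1})\delta_j\Big\|_*=o(\Gamma).$$

*Proof.* The expected number of edges of level $l$ is at most $\mu_l=n\binom{n-1}lq_l$. Put $\mu=\mu_k+\mu_{k+1}$, and note that $2^{n/2}\mu/n=n^{o(1)}\Gamma$. Call an edge $(j,W)$ *good* if $|W|\in\{k,k+1\}$ and its class equals $\mathcal S(W)$. Otherwise call it *bad*. The edges of a class are all good or all bad.

The ratio $\mu_{l+1}/\mu_l=\frac{n-1-l}{l+1}q_l$ is at least $n^{1/3-o(1)}$ for $l<k$, and at most $n^{-1/3}$ for $l>k$. The levels other than $k$ and $k+1$ therefore have at most $n^{-1/3+o(1)}\mu$ edges in expectation.

Now condition on $(j,W)$ being an edge of level $l\in\{k,k+1\}$, and let $T=N\setminus W$. The edge can be bad only in two ways.

- The coalition $T$ is not closed. Then $I(a,W\setminus a)=1$ for some $a\in W$. This concerns only coalitions containing $j$, so it has conditional probability at most $lq_{l-1}$.
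- We have $T\subseteq c(T\setminus\{a,b\})$ for distinct $a,b\in T$. This requires $3\cdot2^l$ specified coalitions to be unselected. Its conditional probability is $q_l^2$ if $j\in\{a,b\}$, and $q_l^3$ otherwise.

The expected number of bad edges of level $l$ is thus at most $\mu_l(lq_{l-1}+nq_l^2+n^2q_l^3)$. This is at most $n^{-1/3+o(1)}\mu$, because $q_{l-1}\le n^{-1/3}$, $nq_l^2\le n^{-1/3}$ and $nq_l\mu_l=n^{o(1)}\mu_{l+1}\le n^{o(1)}\mu$.

By Markov's inequality, with high probability there are at most $n^{-1/4}\mu$ bad edges and at most $n^{1/4}\mu$ edges in total. For $L=\lceil\log_2n\rceil$, we have $\mu_L\le n^{L+1}q^n\to0$. So with high probability there is no edge of level $L$, and hence none of higher level. Every member of a nontrivial class then has at least $n-L$ players. Consequently $g^R(X)-f(X)$ and $g^R(X)-g^{UD}(X)$ have $\ell_1$-norm at most $4L/n$. They vanish on singleton classes.

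On a class $\mathcal S(W)$ with good edges,
$$g^R-f=\sum_{j\in\Lambda(W)}[X=T\setminus j]\big(f(T)-f(T\setminus j)\big),\qquad g^R-g^{UD}=\sum_{j\in\Lambda(W)}\frac{f(T)-f(T\setminus j)}{|\Lambda(W)|+1}.$$
Here $\|f(T)-f(T\setminus j)-\delta_j\|_1=O(k/n^2)$. By Fact 4, every summand of $U_j^l$ or $V_j^l$ has norm at most $2^{n/2}$. Each good edge therefore contributes an error of $O(2^{n/2}k/n^2)$.

A nontrivial class has at most twice as many members as edges. So each bad edge contributes $O(2^{n/2}L/n)$, including its possible summand in $U_j^l$ or $V_j^l$. The total error is at most $n^{-1/4+o(1)}\Gamma$. ∎

### 4.2. Concentration of the coefficients

Let $\xi_j=I(j,\emptyset)$. These are independent indicators with mean $q$. Define
$$h_j^{a,b}(X)=(a-b)[X=N\setminus j]-b\,[X=N].$$
Its coefficient at $S$ is $(-1)^{n-1-|S|}a$ if $j\notin S$, and $(-1)^{n-1-|S|}b$ if $j\in S$.

**Lemma 9.** *For $l\in\{k,k+1\}$, uniformly in $j$,*
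$$\mathbb E\big\|U_j^l-\xi_jm_lh_j^{1,0}\big\|^2=o(\Gamma^2),\qquad\mathbb E\big\|V_j^l-\xi_jm_lh_j^{1/2-\eta_l,\;1/2-2\eta_l}\big\|^2=o(\Gamma^2).$$

*Proof.* Let $S$ be a uniformly random coalition, so that $\|g\|^2=2^n\,\mathbb E_S\,\hat g(S)^2$. Let $\mathcal W$ be the family of $l$-subsets of $N\setminus(S\cup j)$. By Fact 4, the coefficients of $U_j^l$ and $V_j^l$ at $S$ both have the form
$$(-1)^{n-1-|S|+l}\,Y,\qquad Y=\sum_{W\in\mathcal W}I(j,W)Z_W.$$
The respective weights are
$$Z_W=[j\notin S]\qquad\text{and}\qquad Z_W=\frac{|\Lambda(W)\setminus S|-1}{|\Lambda(W)|+1}.$$
In both cases $|Z_W|\le1$.

Condition on $S$ and on all the $\xi_a$. If $\xi_j=0$, then $Y=0$, so assume $\xi_j=1$. We may also assume that $|S|$ is within $n^{2/3}$ of $n/2$, and that $\sum_{a\in S}\xi_a$ and $\sum_{a\notin S}\xi_a$ are within $n^{2/3}$ of $qn/2$. Indeed, this fails with probability $e^{-\Omega(n^{1/3})}$, whereas $|Y|,|m_l|\le n^l$ and $|m_k|\ge1$.

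Put $\theta=q_l/q$. Then $|\mathcal W|\theta=(1+o(1))|m_l|$. For fixed $W$, the indicators $I(a,W)$ are conditionally independent with means $\xi_a\theta$.

*The mean.* For $U_j^l$, it is $|\mathcal W|\theta\,[j\notin S]$. For $V_j^l$, the number $\lambda=|\Lambda(W)\setminus j|$ is binomial with $n'=(q+o(1))n$ trials and success probability $\theta\to0$. Hence
$$\mathbb E\frac1{\lambda+2}=\int_0^1z\big(1-\theta(1-z)\big)^{n'}dz=\eta_l+o(1).$$
A fraction $\frac12+o(1)$ of these trials correspond to players outside $S$. Therefore
$$\mathbb E\big(Z_W\mid I(j,W)=1\big)=\mathbb E\,\frac{\lambda/2-[j\in S]}{\lambda+2}+o(1)=\frac12-\eta_l-\eta_l[j\in S]+o(1).$$
Both means agree with the claim. It remains to show that the conditional variance of $Y$ is $o(|\mathcal W|^2\theta^2)$.

*Overlapping pairs.* For $u\ge1$, the fraction of pairs $W,W'\in\mathcal W$ with $|W\cap W'|=u$ is at most $(3l^2/n)^u$. For such a pair, $\mathbb E\,I(j,W)I(j,W')\le\theta^2/q_u$. The numbers $q_1,q_2$ are constants, and $1/q_u\le1/q_{k+1}\le n^{8/3}$ for $3\le u\le l$. Thus
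$$\sum_{u=1}^l\frac{(3l^2/n)^u}{q_u}=o(1).$$

*Disjoint pairs.* Suppose $W\cap W'=\emptyset$. The indicators $I(a,W)$ and $I(a,W')$ with $a\notin W\cup W'$ are mutually conditionally independent, since their unexposed coalitions are distinct. The weights depend on only $2l$ further indicators, namely $I(a,W)$ for $a\in W'$ and $I(a,W')$ for $a\in W$. These are independent of the former ones, and they all vanish with probability at least $1-2l\theta=1-o(1)$. The covariance of the two summands is therefore $o(\theta^2)$. ∎

*Proof of Theorem 6.* Since $nq_{k+1}\to0$, we have $\eta_{k+1}=\frac12+o(1)$. Also $\|\delta_j\|_1\le2/n$ and $m_{k+1}=-(1+o(1))xm_k$. Consider the three functions $g^R-f$, $g^R-g^{UD}$ and $g^{UD}-f$. By Lemmas 8 and 9 and Markov's inequality, with high probability each is within $o(\Gamma)$ in $\|\cdot\|_*$ of
$$H=m_k\sum_j\xi_j\,h_j^{a,b}\,\delta_j,$$
where $(a,b)$ is $P_R$, $P_R-P_{UD}$ and $P_{UD}$, respectively.

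By (1), replacing $IC(v)$ with $\phi(v)=\sum_Xd_v(X)f(X)$ changes a distance by at most $2n=o(\Gamma)$. By Lemma 1, it therefore suffices to evaluate $\sum_i\mathbb E_v|\sum_S\hat H_i(S)v(S)|$ up to $o(\Gamma)$.

Let $\varepsilon_j(S)=1-2[j\in S]$ and $\bar\xi=\frac1n\sum_j\xi_j$. Then
$$\hat H_i(S)=\frac{(-1)^{n-1-|S|}m_k}{2n}\Big((a+b)(\xi_i-\bar\xi)+(a-b)\Big(\xi_i\varepsilon_i(S)-\frac1n\sum_j\xi_j\varepsilon_j(S)\Big)\Big).$$
The functions $1,\varepsilon_1,\dots,\varepsilon_n$ are orthonormal under the uniform distribution of $S$. Hence
$$\|H_i\|=\frac{2^{n/2}|m_k|}{2n}\sqrt{(a+b)^2(\xi_i-\bar\xi)^2+(a-b)^2\big(\xi_i+O(1/n)\big)}.$$
With high probability $\bar\xi=q+o(1)$. Separating the players with $\xi_i=1$ from those with $\xi_i=0$, we get
$$\|H\|_*=\tfrac12\,2^{n/2}q\,|m_k|\,\Psi(a,b)+o(\Gamma).$$

Finally, divide $\sum_S\hat H_i(S)v(S)$ by $\Gamma/n$. The resulting sum has bounded variance, and its mean and all its independent summands are $O(2^{-n/2})$. The central limit theorem and uniform integrability give, uniformly in $i$,
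$$\mathbb E_v\Big|\sum_S\hat H_i(S)v(S)\Big|=\sqrt{\frac2\pi}\,\frac{\|H_i\|}{\sqrt{12}}+o(\Gamma/n).$$
Summing over $i$ yields $C_n\Psi(a,b)+o(\Gamma)$. ∎

## 5. Conclusions

For independent uniform coalition values, the ranking observed in [4] does not extend to all intersection-closed systems. Every triangle of average distances occurs in the limit, and the UD-value can leave the other two values at the maximal exponential rate. For closures of random systems of fixed density, the UD-value and the R-value are the closest pair with high probability for most $n$ in the logarithmic sense, but this fails on infinitely many long intervals. These results are asymptotic and do not contradict the experiments for $n\le6$.

The exponential separations do not apply to games that have a completion with nonnegative surpluses. There, all three values are nonnegative and sum to $v(N)$.

Two questions remain open. We do not know whether the base $1.018$ in Theorem 2 can be raised to $\sqrt5-o(1)$. We have also not determined the ranking when the system is drawn uniformly from all intersection-closed systems.
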